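# Degrees of freedom as a local-to-unity parameter in Student's *t* vector autoregressions with many variables or lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the degrees of freedom parameter $\nu$ of a Student's $t$ regime in the Gaussian and Student's $t$ mixture vector autoregressive model with $d$ variables and $p$ lags. The Fisher information about $\nu$ in a sample of length $T$ is at most $1/2+T/(2dp(p+1))$, plus a term that depends on how often the regime is left. We then let $dp\to\infty$ in a single regime whose spectral density has a bounded condition number. The conditional variance converges to Nelson's GARCH diffusion, and $\nu$ can be estimated consistently if and only if $T/(dp^2)\to\infty$. Below this threshold, $\nu$ behaves like a local-to-unity parameter. Suppose that only $\nu$ and a scale are unknown, that $T\to\infty$ with $T=o(dp^2)$, and that $p=O(T^\beta)$ for some $\beta<1$. Then the rescaled conditional maximum likelihood estimator has, along subsequences, Dickey–Fuller type limits that do not involve the true $\nu$. The exact maximum likelihood estimator diverges, although the likelihood decisively rejects Gaussianity.

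## 1 Introduction

Student's $t$ vector autoregressions add fat tails and volatility clustering to a linear VAR at the cost of one parameter. In the version that goes back to Spanos (1994), any $p+1$ consecutive observations are jointly $t$ distributed, and the degrees of freedom $\nu$ govern both features. Meitz, Preve and Saikkonen (2023) and Virolainen (2022) use such processes as regimes of univariate mixture models. Virolainen (2021) combines them with Gaussian VARs in the Gaussian and Student's $t$ mixture vector autoregressive (G-StMVAR) model. The estimate of $\nu$ has a specific job there: one first fits Student's $t$ regimes only, and then makes Gaussian those whose estimate is very large.

The theory in these papers keeps the number of variables $d$ and the order $p$ fixed. However, the conditional distribution of a Student's $t$ regime has $\nu+dp$ degrees of freedom. The parameter must therefore be read against a background of size $dp$, which is already 48 for four monthly series with a year of lags. This paper asks what the data say about $\nu$ when $dp$ is large.

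We find that the relevant unit of time is $N=dp(p+1)/2$ periods. In every G-StMVAR model, the information about $\nu$ is bounded in terms of $T/N$ and the frequency of regime switches (Theorem 1). Our other results concern a single regime with $dp\to\infty$, under a short-memory condition on the autoregressive dynamics. Its conditional variance converges to a diffusion on a time scale of order $N$, with mean reversion rate $\nu-2$ (Theorem 2). If the spectral density has a bounded condition number, consistent estimation with all parameters unknown is possible exactly when $T/N\to\infty$ (Theorem 3).

In shorter samples the conditional variance looks like a random walk, and estimating $\nu$ amounts to estimating its distance from a unit root. Theorem 4 gives the limit distribution of the maximum likelihood (ML) estimator when $T=O(N)$ and $p=O(T^\beta)$ with $\beta<1$. It assumes that the intercept, the autoregression matrices and the shape of the error covariance matrix are known. The familiar downward bias of an estimated unit root then becomes an upward bias in the estimate of $\nu$.

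The limiting diffusion is that of Nelson (1990). Related limit theory for nearly integrated processes is in Berkes, Horváth and Kokoszka (2005) and Jaisson and Rosenbaum (2015), and limit experiments of GARCH models are studied by Wang (2002) and Buchmann and Müller (2012). In those papers the coefficients are made to drift towards a boundary. Here $\nu$ is fixed, and the size of the model produces the near unit root. Our limit laws belong to the families found by Dickey and Fuller (1979), Sargan and Bhargava (1983), Chan and Wei (1987), Phillips (1987) and Hansen (1995), with a stationary initial value entering as in Elliott (1999). The proofs use a latent gamma variable, as in Pitt and Walker (2005), and a martingale decomposition in the manner of Gordin (1969). We know of no earlier treatment of this model with growing $dp$.

Section 2 defines the Student's $t$ VAR and its time scales. Section 3 bounds the information in the mixture model, and Section 4 gives the diffusion limit. Section 5 treats estimation, Section 6 discusses model building, and Section 7 concludes. Appendix A contains auxiliary results and Appendix B the proofs of the theorems.

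We write $n=dp$ and $\boldsymbol y_t=(y_t,\dots,y_{t-p+1})$. The sample is $y_{1-p},\dots,y_T$, and $\mathcal F_t$ is generated by the observations up to time $t$. The Euclidean, spectral and $L^k$ norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_k$. The digamma function is $\psi$, weak convergence is denoted by $\Rightarrow$, and $\asymp$ means equality of order.

## 2 The Linear Student's *t* Vector Autoregression and Its Time Scales

Take a stable Gaussian VAR with intercept $\phi_0$, autoregression matrices $A_1,\dots,A_p$ and positive definite error covariance matrix $\Omega$. We call it the reference VAR. Let $\mu$ be its mean and $\Sigma_p$ the covariance matrix of $p$ consecutive observations, and put $x_t=\Sigma_p^{-1/2}(\boldsymbol y_t-\boldsymbol 1_p\otimes\mu)$. For $\nu>2$ and $\kappa>0$, the linear Student's $t$ VAR is
$$
y_t=\phi_0+\sum_{i=1}^pA_iy_{t-i}+\Omega^{1/2}e_t,\qquad e_t=\omega_t^{1/2}\varepsilon_t,\qquad \omega_t=\frac{\kappa+|x_{t-1}|^2}{\nu+n-2}. \tag{2.1}
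$$
The $\varepsilon_t$ are IID $t$ vectors with mean zero, covariance matrix $I_d$ and $\nu+n$ degrees of freedom. This is the model of Virolainen (2021) with covariance parameter $\kappa\Omega/(\nu-2)$. The constant $\kappa$ only separates the scale of that matrix from its shape.

By Theorem A.1 of that paper, (2.1) has a stationary solution in which $p+1$ consecutive observations are $t$ distributed with $\nu$ degrees of freedom. Their covariance matrix is $\kappa/(\nu-2)$ times that of the reference VAR. We always work with this solution. Equivalently, for each fixed $t$ we may write
$$
(x_{t-1},e_t)=\lambda^{-1/2}(Z,\tilde Z),\qquad \kappa\lambda\sim\chi^2_\nu, \tag{2.2}
$$
where $Z\in\mathbb R^n$ and $\tilde Z\in\mathbb R^d$ are standard normal and $\lambda,Z,\tilde Z$ are independent. Denote the gamma density of $\lambda$ by $f_{\nu,\kappa}$.

In companion form, $x_t=Fx_{t-1}+Ke_t$, where $K$ is $n\times d$ and $FF'+KK'=I_n$. Define
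$$
G=\sum_{j\ge0}F'^jF^j,\qquad L=\operatorname{tr}G,\qquad R=\sum_{j\ge0}\|F^j\|^2,\qquad N=\frac{dp(p+1)}2 .
$$
Thus $L$ sums all squared canonical correlations between $\boldsymbol y_t$ and $\boldsymbol y_{t+j}$ over $j\geq 0$, whereas $R$ sums only the largest ones. It will turn out that the volatility moves on the time scale $L$, while information about $\nu$ accumulates on the time scale $N$.

By the *condition number* of the reference VAR we mean the ratio of the supremum to the infimum of the eigenvalues of its spectral density matrix, taken over all frequencies.

**Lemma 1.** *We have $\|G\|\le R$ and $N\le L\le nR$, with $L=N$ if $A_1=\dots=A_p=0$. If the condition number is at most $C_0$, then $R\le(4C_0+2)p$.*

Our limits are taken along sequences of models. Either $d$ or $p$, or both, may grow, and the reference VAR may change along the sequence.

**Assumption 1.** The true values $\nu_0>2$ and $\kappa_0>0$ are fixed, $dp\to\infty$, $R=O(p)$, and $\sqrt{N/L}\to\rho$.

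By Lemma 1, $L\asymp dp^2$ and $0<\rho\le1$. A bounded condition number implies $R=O(p)$, and the last requirement can always be met by passing to a subsequence. For example, $\rho=1$ when the autoregression matrices vanish, and $\rho^2=1-\varphi^2$ when $p=1$ and $A_1=\varphi I_d$.

**Assumption 2.** $T\to\infty$, $p=O(T^\beta)$ for some $\beta<1$, and $T/L\to S\in[0,\infty)$.

Under Assumption 1, the first two requirements are automatic when $S>0$.

## 3 Information about the Degrees of Freedom in the G-StMVAR Model

A G-StMVAR model has $M$ regimes, each a Gaussian or Student's $t$ VAR of order $p$, and positive weights $\alpha_1,\dots,\alpha_M$ that sum to one. Let $f_{m,k}$ be the stationary density of $k$ consecutive observations of regime $m$. At time $t$, the regime $s_t=m$ is selected with probability $\alpha_{m,t}\propto\alpha_mf_{m,p}(\boldsymbol y_{t-1})$.

The process has a stationary version in which $k\le p+1$ consecutive observations have the density $\sum_m\alpha_mf_{m,k}$ (Virolainen, 2021, Theorem 1 and its proof). For this version, let $q_m=\mathrm P(s_{t+1}\ne m\mid s_t=m)$.

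**Theorem 1.** *Let regime $m$ of a stationary G-StMVAR model be of the form (2.1). Let its degrees of freedom $\nu$ vary while its $\kappa$, its $\Omega$ and all other parameters are fixed and known. For all $d$, $p$ and $T$, the Fisher information in the sample satisfies*
$$
\mathcal I_T(\nu)\le\alpha_m\Big(\frac12+\frac{T}{2dp(p+1)}+C\,Tq_m(2-\log q_m)^2\Big),
$$
*where $C$ is an absolute constant and the last term is absent if $M=1$. For every compact interval $\mathcal J\subset(2,\infty)$ of length $|\mathcal J|>0$ and every estimator $\check\nu$,*
$$
\sup_{\nu\in\mathcal J}\mathrm E_\nu(\check\nu-\nu)^2\ge\Big(40/|\mathcal J|^2+\sup_{\nu\in\mathcal J}\mathcal I_T(\nu)\Big)^{-1}.
$$

The three terms correspond to the initial values, elapsed time and regime switches. Note that $\alpha_mTq_m$ is the expected number of exits from the regime.

For a single regime with both $\nu$ and $\kappa$ unknown, the efficient information about $\nu$ in one conditional observation has a closed form. With $a=\nu+n$, it is
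$$
\frac14\Big[\psi'\Big(\frac a2\Big)-\psi'\Big(\frac{a+d}2\Big)\Big]-\frac{\nu d(a+2)(a+d+2)}{2(\nu+2)a^2(a+d)^2}\ \sim\ \frac1{(\nu+2)\,dp(p+1)} \tag{3.1}
$$
as $dp\to\infty$. The autoregression matrices do not enter. With $p=0$, the left side is the information in an IID $t$ sample (see Lange, Little and Taylor, 1989), and it has a positive limit as $d\to\infty$. Adding variables is thus harmful only because of the dynamics.

We also show in Appendix B.1 that the law of the sample is within $T\sum_m\alpha_mq_m$, in total variation, of that of a path from one randomly chosen regime. A single regime is therefore the relevant case when switches are unlikely, and we consider this case from now on.

## 4 Diffusion Limit of the Conditional Variance

The conditional variance $\omega_t$ is not itself a Markov process. However, the quadratic form $V_t=x_t'Gx_t$ satisfies the exact equation
$$
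\mathrm E[V_t-V_{t-1}\mid\mathcal F_{t-1}]=\kappa-(\nu-2)\,\omega_t, \tag{4.1}
$$
and $\omega_t$ is close to $V_{t-1}/L$ when $dp$ is large. So $V_t$ is approximately a first order autoregression with coefficient $1-(\nu-2)/L$. The following theorem makes this precise. In it, $W$ is a standard Brownian motion.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(i) On every bounded interval, $\log\omega_{\lfloor sL\rfloor+1}\Rightarrow X(s)$ as processes, where $X$ is the stationary solution of*
$$
dX=(\kappa_0e^{-X}-\nu_0)\,ds+2\,dW. \tag{4.2}
$$

*(ii) If Assumption 2 holds with $S=0$, then $(L/T)^{1/2}(\log\omega_{\lfloor sT\rfloor+1}-\log\omega_1)\Rightarrow2W(s)$ on $[0,1]$.*

By Itô's formula, $\omega=e^X$ solves $d\omega=(\kappa_0-(\nu_0-2)\omega)\,ds+2\omega\,dW$, which is Nelson's GARCH diffusion. The reference VAR affects the limit only through the time scale $L$. The parameter $\nu_0$ appears only in the drift, which is negligible when $T/L\to0$.

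## 5 Estimation

Below, $\bar W=W-\int_0^1W(s)\,ds$.

### 5.1 The threshold for consistent estimation

The stationary variance of $X$ is $\psi'(\nu_0/2)$. This suggests an estimator that uses none of the other parameters. Put $RV_t=\sum_{j=0}^{p-1}|y_{t-j}-y_{t-j-1}|^2$, and let $\tilde\nu$ solve
$$
\psi'(\tilde\nu/2)=\text{sample variance of }\log RV_1,\dots,\log RV_T .
$$

**Theorem 3.** *Consider sequences of models (2.1) with $dp\to\infty$, a fixed $\nu_0>2$ and bounded condition numbers.*

*(i) If $T/(dp^2)\to\infty$, then $\tilde\nu\to\nu_0$ in probability, whatever the other parameters are.*

*(ii) If $T/(dp^2)$ does not tend to infinity, no estimator is consistent for all $\nu_0>2$, even if the other parameters are known.*

*(iii) If Assumptions 1 and 2 hold with $S=0$, then $(T/L)\,\tilde\nu\Rightarrow\big(2\int_0^1\bar W^2ds\big)^{-1}$.*

Part (i) does not require the autoregression matrices to be estimable. For instance, it allows $p=1$ with $T$ much smaller than $d^2$. The limit in (iii) is of the Sargan–Bhargava type.

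### 5.2 Maximum likelihood at and below the threshold

Now let $\phi_0$, $A_1,\dots,A_p$ and $\Omega$ be known, so that $x_t$ and $e_t$ are observed and only $\theta=(\nu,\kappa)$ is unknown. Write $b=\nu+n$ and $\Lambda(b,h)=\log\Gamma(b/2)-(b/2)\log(h/2)$. Up to terms free of $\theta$, the log-likelihood is $\iota\,l_0(\theta)+\sum_{t=1}^Tl_t(\theta)$, where
$$
\begin{aligned}
l_t(\theta)&=\Lambda(b+d,\kappa+|x_{t-1}|^2+|e_t|^2)-\Lambda(b,\kappa+|x_{t-1}|^2),\\
l_0(\theta)&=\Lambda(b,\kappa+|x_0|^2)-\Lambda(\nu,\kappa).
\end{aligned}
$$
The choice $\iota=0$ gives the conditional likelihood and $\iota=1$ the exact one. We maximize over the whole closed set $\Theta=[2,\infty)\times[0,\infty)$, with $l_0=-\infty$ at $\kappa=0$.

Let $B$ be a second standard Brownian motion that has correlation $\rho$ with $W$, and let $(W,B)$ be independent of $X(0)$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and that $\phi_0$, $A_1,\dots,A_p$ and $\Omega$ are known. A global maximizer $(\hat\nu,\hat\kappa)$ exists with probability tending to one, and it has the following properties.*

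*(i) If $S>0$, it converges in distribution to the unique maximizer over $\Theta$ of*
$$
-\frac1{2\rho}\int_0^SD\,dB-\frac1{8\rho^2}\int_0^SD^2ds+\iota\log f_{\nu,\kappa}(e^{-X(0)}),
$$
*where $D(s)=\nu-\nu_0-(\kappa-\kappa_0)e^{-X(s)}$.*

*(ii) If $S=0$ and $\iota=0$, then*
$$
\frac TL\,\hat\nu\ \Rightarrow\ \max\Big\{0,\ -\rho\,\frac{\int_0^1\bar W\,dB}{\int_0^1\bar W^2ds}\Big\}.
$$

*(iii) If $S=0$ and $\iota=1$, then $(T/L)\hat\nu\Rightarrow\hat c_1$, where $(\hat c_0,\hat c_1)$ is the unique maximizer over $\mathbb R\times(0,\infty)$ of*
$$
-\frac1\rho\int_0^1(c_0+c_1W)\,dB-\frac1{2\rho^2}\int_0^1(c_0+c_1W)^2ds+\frac12\log c_1-\frac{c_0^2}{c_1}.
$$
*In particular, $\hat\nu\to\infty$ in probability.*

*(iv) In all cases, compare the maximized log-likelihood with that of the best Gaussian VAR having the same intercept and autoregression matrices and an error covariance matrix proportional to $\Omega$. For every $\epsilon>0$ there is a $C$ such that, for large $dp$, the former is larger by at least $T^2/(Cp^2)$ with probability at least $1-\epsilon$.*

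The limits in (ii) and (iii) involve neither $\nu_0$ nor $\kappa_0$. When $\rho=1$, we have $B=W$, and the ratio in (ii) is the limit of the Dickey–Fuller coefficient statistic in a regression with an intercept. The limit in (ii) is then positive with probability about 0.95 and has a median of about 4.4 (Fuller, 1996, Table 10.A.1).

## 6 Building a G-StMVAR Model with Many Variables or Lags

Replacing a regime with a large $\hat\nu$ by a Gaussian one is meant to discard a parameter that contributes little to the fit. In the setting of Theorem 4(iii), this reasoning fails. The estimate eventually exceeds any fixed cutoff with probability tending to one, however heavy the true tails are. Yet the replacement loses an amount of log-likelihood that grows at least like $T^2/p^2$.

The two facts are compatible because $\hat\nu$ is large in absolute terms but small relative to $dp$. Indeed, $\hat\nu/(dp)=O_p(p/T)$, so in the fitted version of (2.1) the term $|x_{t-1}|^2$ still dominates $\kappa$. The fitted volatility is close to a random walk and far from constant. Before making a regime Gaussian, one should therefore compare the two likelihoods.

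The application in Virolainen (2021) has $d=4$ and 276 observations, and its more prevalent regime has the estimate $\hat\nu=3.4$. For a single regime with these values, (3.1) gives the following Cramér–Rao standard deviations, with $T=276-p$.

| Order $p$ | $N$ | Standard deviation for $\nu$ |
|---|---|---|
| 0 (IID) | – | 0.4 |
| 2 | 12 | 1.0 |
| 12 | 312 | 3.9 |

With the order $p=2$ used there, the sample is long relative to $N$. With a year of lags, it would be shorter than $N$.

## 7 Conclusion

In a large Student's $t$ VAR with short-memory dynamics, the degrees of freedom parameter is the mean reversion rate of a volatility process that moves on a time scale of order $dp^2$. This determines the sample size needed to estimate it and produces unit root limit laws in shorter samples.

The information bound holds for every G-StMVAR model, and the consistency threshold holds for a single regime with all parameters unknown. The ML limit theory covers a single regime in which only $\nu$ and the scale are estimated. We have not derived the limit of the unrestricted ML estimator, for which the growing number of autoregressive coefficients may matter.

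## Appendix A Technical Details Related to Sections 2 and 4

### A.1 Proof of Lemma 1

The bounds $\|G\|\le R$ and $L\le nR$ are immediate. The matrix $I_n-F^jF'^j=\sum_{i<j}F^iKK'F'^i$ has rank at most $dj$, so $F^j$ has at least $d(p-j)$ unit singular values. Summing over $j$ gives $L\ge N$. If all $A_i=0$, then $F$ is a block shift and equality holds.

Let the covariance matrix of every finite stretch of the reference VAR have its eigenvalues in $[\underline s,\overline s]$, where $\overline s/\underline s\le C_0$. For a unit vector $v$ and $i>-p$, put $\bar y_i=\mathrm E[y_i-\mu\mid x_0=v]=\operatorname{Cov}(y_i,v'x_0)$ under that VAR. Since $v'x_0$ has unit variance, $\sum_i|\bar y_i|^2\le\overline s$. Moreover,
$$
|F^jv|^2\le\underline s^{-1}\sum_{i=j-p+1}^j|\bar y_i|^2,
$$
and hence $\|G\|\le C_0p$. Because $\|F\|\le1$, we have $j|F^jv|^2\le v'Gv$. Thus $\|F^{j}\|^2\le1/2$ for $j=\lceil2C_0p\rceil$, and $R\le2\lceil2C_0p\rceil$. ∎

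### A.2 Moment bounds and a martingale decomposition

In the rest of this appendix, Assumption 1 holds and $a=\nu_0+n$. Bounds are asserted for each fixed $k$ and all large $n$. We use the fact that all $L^k$ norms of a quadratic polynomial in Gaussian variables are equivalent, with constants that depend only on $k$ (Janson, 1997, Theorem 5.10).

**Lemma A.1.** *Let $Z$ be standard normal, let $H\neq 0$ be positive semidefinite with $\|H\|\le C\operatorname{tr}H/n$, and put $Q=Z'HZ/\operatorname{tr}H$. Then $Q-1$, $Q^{-1}-1$ and $\log Q$ have $L^k$ norms of order $O(n^{-1/2})$.*

*Proof.* We have $\operatorname{Var}Q\le2C/n$, which gives the first claim. Concavity of the logarithm gives $\mathrm Ee^{-sQ}\le(1+2Cs/n)^{-n/(2C)}$ for $s\geq 0$, so the negative moments of $Q$ are bounded. The other two claims follow from Hölder's inequality. ∎

In (2.2), the variable $\kappa_0\lambda+|Z|^2$ is $\chi_a^2$ distributed. Hence the same three bounds hold for $J=(a-2)/(\kappa_0\lambda+|Z|^2)$. Note that
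$$
\omega_t=(\lambda J)^{-1},\qquad\omega_t^{-1/2}x_{t-1}=J^{1/2}Z,\qquad\varepsilon_t=J^{1/2}\tilde Z.
$$
Put $X_t=\log(V_t/L)$. Since $\|G\|/L=O(1/n)$, Lemma A.1 applies to both $\lambda V_{t-1}/L$ and $\lambda V_t/L$. It yields
$$
\begin{gathered}
\|\omega_te^{-X_{t-1}}-1\|_k+\|\log\omega_t-X_{t-1}\|_k=O(n^{-1/2}),\\
\|e^{-X_t}\|_k+\|X_t\|_k+\|V_{t-1}/V_t\|_k=O(1).
\end{gathered}\tag{A.1}
$$

**Lemma A.2.** *For positive semidefinite $H$, let $G_H=\sum_{j\ge0}F'^jHF^j$. Then*
$$
x_t'G_Hx_t-x_{t-1}'G_Hx_{t-1}=-x_{t-1}'Hx_{t-1}+\omega_t(\operatorname{tr}H+m_t^H), \tag{A.2}
$$
*where $m^H_t$ is a martingale difference with $\|m_t^H\|_k^2\le C_k\big(\operatorname{tr}(G_HH)+(\operatorname{tr}H)^2/n\big)$.*

*Proof.* We have $G_H-F'G_HF=H$, and therefore $\operatorname{tr}(K'G_HK)=\operatorname{tr}H$. So (A.2) holds with the martingale difference
$$
m_t^H=2\omega_t^{-1/2}\varepsilon_t'K'G_HFx_{t-1}+\varepsilon_t'K'G_HK\varepsilon_t-\operatorname{tr}H.
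$$
In terms of (2.2), $m_t^H=JQ+(J-1)\operatorname{tr}H$, where $Q$ is a centered quadratic polynomial in $(Z,\tilde Z)$. Put $P_H=F'G_HKK'G_HF$. Inserting $I_n=FF'+KK'$ twice in $\operatorname{tr}G_H^2$ shows that
$$
\begin{aligned}
\operatorname{Var}Q&=4\operatorname{tr}P_H+2\operatorname{tr}[(K'G_HK)^2]\\
&=2\operatorname{tr}G_H^2-2\operatorname{tr}[(G_H-H)^2]=4\operatorname{tr}(G_HH)-2\operatorname{tr}H^2 .
\end{aligned}\tag{A.3}
$$
The moment bound follows. ∎

Take $H=I_n$ and put $\xi_t=m^{I}_t/(2\sqrt L)$, so that $\|\xi_t\|_k=O(1)$. Then (A.2) reads
$$
V_t-V_{t-1}=\kappa_0-(\nu_0-2)\omega_t+2\sqrt L\,\omega_t\xi_t,
$$
which proves (4.1). By (A.1), $U_t=V_t/V_{t-1}-1$ has $L^k$ norms $O(L^{-1/2})$. Apply the inequality $|\log(1+U)-U+U^2/2|\le|U|^3\max\{1,(1+U)^{-1}\}$ and use (A.1) again. This gives
$$
X_t-X_{t-1}=\frac{2\xi_t}{\sqrt L}+\frac{\kappa_0e^{-X_{t-1}}-\nu_0}L+\frac{2(1-\xi_t^2)}L+\varrho_{1t}+\varrho_{2t}. \tag{A.4}
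$$
Here $\varrho_{1t}=2L^{-1/2}(\omega_te^{-X_{t-1}}-1)\xi_t$ is a martingale difference with $\|\varrho_{1t}\|_2=O((nL)^{-1/2})$, and $\|\varrho_{2t}\|_1=O(n^{-1/2}L^{-1})$.

### A.3 A functional central limit theorem

Define
$$
\tau_t=\frac a{\kappa_0+|x_{t-1}|^2}=\frac a{(a-2)\omega_t},\qquad\zeta_t=\tau_t|e_t|^2,\qquad\delta_t=\frac{d-\zeta_t}{a+\zeta_t}.
$$
The $\zeta_t=a|\varepsilon_t|^2/(a-2)$ are IID, and each is distributed as $a|\tilde Z|^2/\chi^2_a$. Hence $\mathrm E\zeta_t=ad/(a-2)$ and $\|\zeta_t-d\|_k=O(\sqrt d)$. Moreover, $a/(a+\zeta_t)$ has the $\mathrm{Beta}(a/2,d/2)$ distribution, so
$$
\mathrm E\delta_t=0,\qquad\sigma^2:=\operatorname{Var}\delta_t=\frac{2d}{a(a+d+2)}\sim\frac1N .
$$
The variables $\eta_t=-\delta_t/\sigma$ satisfy $\|\eta_t\|_k=O(1)$.

**Lemma A.3.** *Under Assumptions 1 and 2, $T^{-1}\sum_{t\le sT}\xi_t^2\to s$ in probability, uniformly in $s\in[0,1]$, and*
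$$
\Big(X_0,\ T^{-1/2}\sum_{t\le sT}(\xi_t,\eta_t)\Big)\Rightarrow\big(-\log\lambda,\ W(s),B(s)\big).
$$
*The Brownian motions have correlation $\rho$ and are independent of $\lambda$.*

*Proof.* We first compute the conditional covariances. From $\delta_t(a+\zeta_t)=d-\zeta_t$ we get $\mathrm E[\delta_t\zeta_t]=-2d/(a-2)$. By rotation invariance, $\mathrm E[m_t^I\mid\zeta_t,\mathcal F_{t-1}]=n(a-2)\zeta_t/(ad)-n$. Therefore
$$
\mathrm E[\xi_t\eta_t\mid\mathcal F_{t-1}]=\frac{n}{a\sigma\sqrt L}\to\rho.
$$
For a symmetric matrix $\Gamma$, we have $\operatorname{Var}(\varepsilon_t'\Gamma\varepsilon_t)=[2(a-2)\operatorname{tr}\Gamma^2+2(\operatorname{tr}\Gamma)^2]/(a-4)$. Together with (A.3), this gives
$$
\mathrm E[\xi_t^2\mid\mathcal F_{t-1}]=1+Y_t+O(1/n),\qquad Y_t=x_{t-1}'Hx_{t-1}/\omega_t-\operatorname{tr}H,\qquad H=P_{I}/L.
$$
By (A.3), $\operatorname{tr}H\le1$. Thus $\|Y_t\|_k=O(1)$, and $\operatorname{tr}(G_HH)\le\operatorname{tr}G_H\le R=O(p)$.

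Next we show that $Y_t$ averages out. Choose integers $\ell$ with $\ell/p\to\infty$ and $\ell/T\to0$. Then $\ell/L\to0$, and (A.4) and Doob's inequality give $\max_{t\le\ell}|X_t-X_0|=o_p(1)$. Since $\ell=O(n^2)$, a union bound based on (A.1) with $k=6$ then gives $\max_{t\le\ell}|\omega_t/\omega_1-1|=o_p(1)$. Summing (A.2), we obtain
$$
\frac1\ell\sum_{t=1}^\ell\frac{\omega_t}{\omega_1}Y_t=\frac{x_0'G_Hx_0-x_\ell'G_Hx_\ell}{\ell\,\omega_1}+\frac1\ell\sum_{t=1}^\ell\frac{\omega_t}{\omega_1}m_t^H .
$$
The first term on the right is $O_p(p/\ell)$. The second is $O_p(\sqrt{p/\ell})$, as is seen by truncating the predictable weights $\omega_t/\omega_1$ at 2. Hence $\ell^{-1}\sum_{t\le\ell}Y_t\to0$ in probability, and also in $L^1$ by the moment bound. Splitting the sample into blocks of length $\ell$ and using stationarity gives $T^{-1}\sum_{t\le sT}Y_t\to0$ in $L^1$.

The first claim follows from the bounded fourth moments of $\xi_t$ and monotonicity in $s$. For the second we use the martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4). In the form needed here, it says that if martingale differences have bounded fourth moments and their averaged conditional covariances converge in probability to a linear function of time, then the normalized partial sums converge to a Brownian motion.

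Finally, $X_0\Rightarrow-\log\lambda$ by Lemma A.1. The conditions just verified remain valid after conditioning on $X_0$ lying in a fixed interval, which gives the independence. ∎

## Appendix B Proofs

### B.1 Proof of Theorem 1

The score of $f_{\nu,\kappa}(\lambda)$ with respect to $\nu$ is $\Psi=\frac12[\log(\kappa\lambda/2)-\psi(\nu/2)]$. By (2.2), the score of $f_{m,k}$ is the conditional expectation $\Psi_k$ of $\Psi$ given the $k$ observations. The conditional distribution of $\lambda$ is gamma with shape $(\nu+dk)/2$. Writing $\mathrm E_m$ for expectation under regime $m$, we get
$$
i_k:=\mathrm E_m\Psi_k^2=\tfrac14\big[\psi'(\nu/2)-\psi'((\nu+dk)/2)\big]\le\tfrac14\psi'(1)<\tfrac12 .
$$
Comparing the series $\psi'(x)=\sum_{j\ge0}(x+j)^{-2}$ with an integral gives $\psi'(x)-\psi'(x+h)\le(x-1)^{-1}-(x-1+h)^{-1}$ for $x>1$ and $h>0$. With $x=(\nu+n)/2$ and $h=d/2$, this yields $i_{p+1}-i_p\le1/(2dp(p+1))$.

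In the mixture, the score of $k$ consecutive observations is $w_k\Psi_k$, where $w_k=\alpha_mf_{m,k}/\sum_j\alpha_jf_{j,k}$. Its variance is $\mathcal I^{(k)}=\alpha_m\mathrm E_m[w_k\Psi_k^2]$. The conditional score of $y_t$ is the score of $(y_t,\boldsymbol y_{t-1})$ minus that of $\boldsymbol y_{t-1}$, and it is a martingale difference. Hence
$$
\begin{aligned}
\mathcal I_T&=\mathcal I^{(p)}+T(\mathcal I^{(p+1)}-\mathcal I^{(p)})\\
&\le\alpha_m\Big(i_p+T(i_{p+1}-i_p)+T\,\mathrm E_m[(1-w_p)\Psi_p^2]\Big).
\end{aligned}
$$

Given $s_t=m$, the vector $\boldsymbol y_t$ has density $f_{m,p}$, so $\mathrm E_m[1-w_p]=q_m$. By Jensen's inequality, $\mathrm E_me^{|\Psi_p|}\le\mathrm Ee^{\Psi}+\mathrm Ee^{-\Psi}$. The right side is bounded in $\nu\ge2$, because $\mathrm Ee^{\pm\Psi}=e^{\mp\psi(\nu/2)/2}\Gamma((\nu\pm1)/2)/\Gamma(\nu/2)$. Therefore, for $u\ge2$,
$$
\mathrm E_m[(1-w_p)\Psi_p^2]\le u^2q_m+Cu^2e^{-u}.
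$$
Taking $u=2-\log q_m$ proves the information bound.

The van Trees inequality (Gill and Levit, 1995) states that the Bayes mean squared error is at least the reciprocal of the average Fisher information plus the information of the prior. For the squared cosine prior on $\mathcal J$, the latter equals $4\pi^2/|\mathcal J|^2<40/|\mathcal J|^2$. This proves the risk bound. ∎

The same argument gives (3.1). For a single regime, the conditional information matrix of $(\nu,\kappa)$ is the decrease in the expected conditional covariance matrix of $(\frac12\log\lambda,-\frac12\lambda)$ from $p$ to $p+1$ observations. With $p$ observations, that expected matrix has the entries
$$
\frac{\psi'(a/2)}4,\qquad-\frac{\nu}{2\kappa a},\qquad\frac{\nu(\nu+2)}{2\kappa^2(a+2)}.
$$
With $p+1$ observations, $a$ is replaced by $a+d$. Formula (3.1) is the Schur complement of the difference.

For the total variation claim in Section 3, note that the event $s_0=\dots=s_T=m$ contributes to the density of the sample at most $\alpha_m$ times the sample density of regime $m$. These events have total probability at least $1-T\sum_m\alpha_mq_m$, so the two laws have a common part of at least that mass.

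### B.2 Proof of Theorem 2

For (i), fix $S>0$ and take $T=\lceil SL\rceil$, so that Assumption 2 holds in both parts. Put $\Delta=(T/L)^{1/2}$. Then $\Delta$ is bounded, and
$$
n\Delta^2\asymp T/p\to\infty,\qquad n\Delta\asymp\sqrt{dT},\qquad\sigma\sqrt T\asymp\Delta. \tag{B.1}
$$
By (A.1), $\max_{t\le T+1}|\log\omega_t-X_{t-1}|=O_p(T^{1/k}n^{-1/2})$. This is $o_p(\Delta)$ for large $k$, since $p=O(T^\beta)$. It therefore suffices to consider $X_t$. Summing (A.4) and using Lemma A.3 and Doob's inequality, we have, uniformly in $j\le T$,
$$
X_j=X_0+\frac2{\sqrt L}\sum_{t\le j}\xi_t+\frac1L\sum_{t\le j}(\kappa_0e^{-X_{t-1}}-\nu_0)+o_p(\Delta).
$$
The drift term is $O_p(\Delta^2)$, which proves (ii).

For (i), the drift term differs from $\int_0^s(\kappa_0e^{-X_{\lfloor uL\rfloor}}-\nu_0)\,du$, where $j=\lfloor sL\rfloor$, by at most $L^{-1}\max_t(\kappa_0e^{-X_t}+\nu_0)=o_p(1)$. Consider the map that sends a path $w$ to the solution of
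$$
x(s)=w(s)+\int_0^s(\kappa_0e^{-x(u)}-\nu_0)\,du.
$$
Because the integrand is decreasing in $x$, this map is 2-Lipschitz in the supremum norm. Lemma A.3 and the continuous mapping theorem give convergence to the solution of (4.2), jointly with the partial sums of $(\xi_t,\eta_t)$. Stationarity passes to the limit. ∎

### B.3 Proof of Theorem 3

Absorb the scale into $\Omega$, and pass to a subsequence on which Assumption 1 holds. By (2.2), $RV_t$ is $\lambda^{-1}$ times a quadratic form in $(Z,\tilde Z)$. In the notation of Appendix A.1, its matrix $H$ satisfies $\|H\|\le4\overline s$ and $\operatorname{tr}H\ge2\underline s\,n$. Lemma A.1 gives
$$
\|\log RV_t-\log\operatorname{tr}H-\log\omega_t\|_2=O(n^{-1/2}).
$$
The sample standard deviations of $\log RV_t$ and $\log\omega_t$ thus differ by $O_p(n^{-1/2})$.

(i) Let $j\in\{1,2\}$ and $\ell=\lceil SL\rceil$. By Theorem 2(i) and uniform integrability,
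$$
\mathrm E\Big|\frac1\ell\sum_{t\le\ell}(\log\omega_t)^j-\mathrm EX(0)^j\Big|\to\mathrm E\Big|\frac1S\int_0^SX^jds-\mathrm EX(0)^j\Big|.
$$
A nondegenerate one-dimensional diffusion with an invariant probability measure is ergodic, so the right side tends to zero as $S\to\infty$. Since $T/L\to\infty$, splitting the sample into blocks of length $\ell$ shows that the first two sample moments of $\log\omega_t$ converge to those of $X(0)$. The sample variance therefore tends to $\operatorname{Var}\log\lambda=\psi'(\nu_0/2)$, and $\psi'$ has a continuous inverse.

(ii) Pass to a subsequence on which $T/N$ is bounded, and take $\mathcal J=[3,4]$. By the proof of Theorem 1 with $M=1$, the Bayes risk of every estimator stays bounded away from zero. A consistent estimator, truncated to $\mathcal J$, would have Bayes risk tending to zero by dominated convergence.

(iii) By (B.1), $n^{-1/2}=o(\Delta)$. Theorem 2(ii) thus gives $\Delta^{-2}\psi'(\tilde\nu/2)\Rightarrow4\int_0^1\bar W^2ds$. It remains to use $\psi'(x)\sim1/x$ as $x\to\infty$. ∎

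### B.4 Proof of Theorem 4

We keep the notation $a$, $\tau_t$, $\zeta_t$, $\delta_t$, $\sigma$ and $\Delta$, and use (B.1) throughout.

**Step 1: an exact formula.** Let $\gamma(b)=\log\Gamma(b/2)-(b/2)\log(b/2)+b/2$. By Stirling's formula, $\gamma(b)=\frac12\log(4\pi/b)+O(1/b)$ and $|\gamma^{(j)}(b)|\le Cb^{-j}$ for $b\ge2$ and $j=1,2,3$. For $\theta\in\Theta$, put
$$
u=\nu-\nu_0,\qquad v=\kappa-\kappa_0,\qquad D_t=u-v\tau_t,\qquad z_t=\log\frac b{a+v\tau_t}=-\log\Big(1-\frac{D_t}b\Big).
$$
Since $\Lambda(b,h)=\gamma(b)-b/2+(b/2)\log(b/h)$, we have $l_t(\theta)-l_t(\theta_0)=g_b(z_t,\zeta_t)-g_a(0,\zeta_t)$, where
$$
g_b(z,\zeta)=\gamma(b+d)-\gamma(b)+\frac{dz}2-\frac{b+d}2\log\frac{b+e^z\zeta}{b+d}.
$$
Thus $\mathcal L(\theta):=\sum_{t=1}^T[l_t(\theta)-l_t(\theta_0)]=\mathcal L_1+\mathcal L_2$, with
$$
\mathcal L_1=\sum_t[g_b(0,\zeta_t)-g_a(0,\zeta_t)],\qquad\mathcal L_2=\sum_t[g_b(z_t,\zeta_t)-g_b(0,\zeta_t)].
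$$
Write $\delta(b)=(d-\zeta)/(b+\zeta)$, and $\delta_t(b)$ for its value at $\zeta=\zeta_t$. Differentiation gives
$$
\begin{aligned}
\partial_zg_b(0,\zeta)&=\tfrac12b\,\delta(b),\qquad \partial_z^2g_b(z,\zeta)=-\frac{(b+d)be^z\zeta}{2(b+e^z\zeta)^2},\\
\partial_bg_b(0,\zeta)&=\gamma'(b+d)-\gamma'(b)+\tfrac12[\log(1+\delta(b))-\delta(b)],\\
\partial_b^2g_b(0,\zeta)&=\gamma''(b+d)-\gamma''(b)+\frac{\delta(b)^2}{2(b+d)}.
\end{aligned}\tag{B.2}
$$
In particular, $|\partial_b^jg_b(0,\zeta)|\le C(d+(d-\zeta)^2)/b^{j+1}$ for $j=1,2$.

**Step 2: a global bound.** Fix $\epsilon>0$. The statements in this step hold simultaneously for all $\theta\in\Theta$, for large $n$, on an event of probability at least $1-\epsilon$. Constants may depend on $\epsilon$. Put
$$
r_t=\frac{\tau_t}{\tau_1}-1,\qquad w=\frac{v\tau_1}{a+v\tau_1},\qquad h=|z_1|+|w|\Delta,\qquad\vartheta=n\Delta h.
$$
Then $z_t=z_1-\log(1+wr_t)$ and $a/b=(1-w)e^{-z_1}$. By Theorem 2, we may assume that $C^{-1}\le\tau_t\le C$ and $|r_t|\le C\Delta$ for all $t\le T$. Then $-C/n\le w<1$, and
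$$
C^{-1}|wr_t|\le|z_t-z_1|\le C|wr_t|,\qquad\max_t|z_t|\le Ch. \tag{B.3}
$$
Since $0<a/b\le2$, we also have $|1-a/b|\le C(|w|+|z_1|)\le C\vartheta/(n\Delta^2)$. We claim that
$$
\mathcal L(\theta)\le C\vartheta-C^{-1}\vartheta\min\{\vartheta,n\Delta\}. \tag{B.4}
$$

First, $\sum_t(d+(d-\zeta_t)^2)\le CdT$ by Markov's inequality. Integrating the bound on $\partial_bg_b$ gives $|\mathcal L_1|\le CdT|1/a-1/b|\le C\vartheta$.

Second, (B.2) gives $\partial_z^2g_b(z,\zeta)\le-\frac12e^{-|z|}\zeta^\circ$, where $\zeta^\circ=\zeta n^2/(n+\zeta)^2$. Since $e^{-|z|}-1+|z|\ge\frac13\min\{z^2,|z|\}$, it follows that
$$
\mathcal L_2\le\frac12\sum_tz_t\,b\,\delta_t(b)-\frac16\sum_t\zeta_t^\circ\min\{z_t^2,|z_t|\}. \tag{B.5}
$$

Consider the first sum in (B.5). The identity $(b+d)/(b+\zeta)=1+\delta(b)$ yields
$$
b\,\delta_t(b)=\frac b{b+d}(\mathrm E\zeta_t-\zeta_t)+O\Big(\frac{d+(d-\zeta_t)^2}n\Big).
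$$
The remainder contributes at most $ChdT/n\le C\vartheta$. Also,
$$
\sum_tz_t(\mathrm E\zeta_t-\zeta_t)=z_1\sum_t(\mathrm E\zeta_t-\zeta_t)-w\,\mathcal M(w),\qquad\mathcal M(w)=\sum_t\frac{\log(1+wr_t)}w(\mathrm E\zeta_t-\zeta_t).
$$
Stop the sums when the bounds on $\tau_t$ or $r_t$ first fail. For each fixed $w$, both $\mathcal M(w)$ and $\mathcal M'(w)$ are then martingale sums with predictable coefficients $O(\Delta)$. Hence $\sup_w|\mathcal M(w)|\le|\mathcal M(0)|+\int|\mathcal M'(w)|\,dw=O_p(\Delta\sqrt{dT})$. The first sum in (B.5) is therefore at most $C\vartheta$.

Consider the second sum. By Theorem 2, $r_{\lfloor sT\rfloor+1}/\Delta$ has a continuous weak limit that starts at zero and is almost surely not identically zero. We can thus choose $c>0$, and then a partition of the sample into a fixed number of blocks of nearly equal length, with the following properties on our event:

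- $|r_t|\ge c\Delta$ on some block;
- $|r_t|\le c\Delta/(4C^2)$ on the first block, where $C$ is the constant in (B.3).

If $|z_1|\ge c|w|\Delta/(2C)$, then $|z_t|\ge|z_1|/2$ on the first block. Otherwise $|z_t|\ge c|w|\Delta/(2C)$ on the block where $|r_t|\ge c\Delta$. In both cases, $|z_t|$ is at least a constant multiple of $h$ on an entire block.

The $\zeta_t^\circ$ are IID with variance $O(d^2)$, and their mean is at least a constant multiple of $d$ by the Paley–Zygmund inequality. Their sum over each block is therefore at least $dT/C$. So the second sum in (B.5) is at least $C^{-1}dT\min\{h^2,h\}$, which proves (B.4).

**Step 3: the local expansion.** Introduce the coordinates $c_0=\Delta D_1/2$ and $c_1=\Delta^2v\tau_1$, so that
$$
\Delta D_t=2c_0-c_1r_t/\Delta,\qquad\Delta^2u=c_1+2\Delta c_0 .
$$
On the event of Step 2, $\vartheta$ is bounded if and only if $(c_0,c_1)$ is bounded. The following estimates are uniform on such sets, where $u=O(\Delta^{-2})=o(n)$ and $\max_t|D_t|=O(\Delta^{-1})$.

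By the beta distribution of $a/(a+\zeta_t)$, the derivative $\partial_bg_b(0,\zeta_t)$ has mean zero at $b=a$. Its $L^2$ norm there is $O(\sigma^2)$. Hence
$$
\mathcal L_1=O_p\big(|u|\sigma^2\sqrt T+u^2dT/n^3\big)=O_p\big(T^{-1/2}+(n\Delta^2)^{-1}\big)=o_p(1).
$$

Now expand $\mathcal L_2$ to second order in $z_t$. For the linear term, use
$$
bz_t=D_t+\frac{D_t^2}{2b}+O\Big(\frac{|D_t|^3}{n^2}\Big),\qquad\delta_t(b)=\frac{a+d}{b+d}\,\delta_t+O\Big(\frac{|u|\delta_t^2}n\Big).
$$
The martingale sums $\sum_t(r_t/\Delta)^j\delta_t$, $j=0,1,2$, are $O_p(\Delta)$. Therefore $\sum_tD_t\delta_t=O_p(1)$ and $n^{-1}\sum_tD_t^2\delta_t=O_p(1/(n\Delta))$. The two remainders contribute $O_p(1/(d\sqrt T))$ and $O_p(1/(n\Delta))$. So the linear term equals $\frac12\sum_tD_t\delta_t+o_p(1)$.

By (B.2), the quadratic term is
$$
-\frac{1+o(1)}4\sum_tD_t^2\,\frac{(a+d)\zeta_t}{a(a+\zeta_t)^2}.
$$
The last factor is IID with mean $\sigma^2/2$ and $L^2$ norm $O(\sigma^2)$. Replacing it by its mean causes an error $O_p(T^{-1/2})$. We have shown that
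$$
\mathcal L(\theta)=-\frac\sigma2\sum_tD_t\eta_t-\frac{\sigma^2}8\sum_tD_t^2+o_p(1). \tag{B.6}
$$

**Step 4: the initial term.** For fixed $\nu$, the function $l_0$ is maximized at $\kappa=\nu|x_0|^2/n$. Its value there is $\gamma(b)-\gamma(\nu)$ plus a term free of $\nu$, and $\gamma(b)-\gamma(\nu)=\frac12\log(\nu/b)+O(1)$.

Let $\theta^*$ be this maximizer for $\nu=2+\Delta^{-2}$. Its local coordinates are $O_p(1)$, so $\mathcal L(\theta^*)=O_p(1)$, and its ratio $\nu/b$ is of order $1/(n\Delta^2)$. For every $\theta$, Step 2 gives $\nu/b\le\nu_0/n+|1-a/b|\le C(1+\vartheta)/(n\Delta^2)$. Hence
$$
l_0(\theta)-l_0(\theta^*)\le\tfrac12\log(1+\vartheta)+C. \tag{B.7}
$$
Direct calculation also gives, for $\kappa>0$,
$$
l_0(\theta)-l_0(\theta_0)=\log\frac{f_{\nu,\kappa}(\tau_1)}{f_{\nu_0,\kappa_0}(\tau_1)}+\gamma(b)-\gamma(a)+\frac{bz_1-D_1}2. \tag{B.8}
$$
For bounded $(c_0,c_1)$, the terms after the logarithm are $O(1/(n\Delta^2))=o(1)$.

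**Step 5: conclusion.** By (B.4), (B.6) and (B.7), a global maximizer exists with probability tending to one, and its local coordinates are $O_p(1)$.

If adapted step processes converge jointly with martingales of bounded variance, then so do the stochastic integrals of the former with respect to the latter (Kurtz and Protter, 1991, Theorem 2.2). We apply this to (B.6), using Lemma A.3, Theorem 2 and $\sigma^2L\to\rho^{-2}$.

If $S>0$, bounded local coordinates correspond to bounded $\theta$, and (B.6) and (B.8) converge to the criterion in (i), up to a term free of $\theta$. This criterion is strictly concave, because $X$ is not constant and $\log f_{\nu,\kappa}$ is concave in $(\nu,\kappa)$. When $\iota=1$, the maximizer stays away from $\kappa=0$, since $f_{\nu,\kappa}(\tau_1)\to0$ there uniformly for bounded $\nu$. Tightness and locally uniform convergence to a criterion with a unique maximizer imply convergence of the maximizers. This proves (i).

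If $S=0$, then $r_{\lfloor sT\rfloor+1}/\Delta\Rightarrow-2W(s)$, and (B.6) converges to
$$
-\frac1\rho\int_0^1(c_0+c_1W)\,dB-\frac1{2\rho^2}\int_0^1(c_0+c_1W)^2ds .
$$
In local coordinates, $\Theta$ is given by $c_1\ge-\kappa_0\tau_1\Delta^2$ and $c_1+2\Delta c_0\ge(2-\nu_0)\Delta^2$. These sets converge locally to $\{c_1\ge0\}$, and $\Delta^2\nu=c_1+o(1)$. Maximizing the limit first over $c_0$ and then over $c_1\ge0$ proves (ii).

For (iii), write
$$
\log f_{\nu,\kappa}(\tau_1)=-\log\tau_1-\gamma(\nu)-\frac\nu2\Big(\frac{\kappa\tau_1}\nu-1-\log\frac{\kappa\tau_1}\nu\Big),
$$
where $\nu-\kappa\tau_1=2c_0/\Delta+O_p(1)$. After adding $\log(\tau_1\Delta\sqrt{4\pi})$, this converges to $\frac12\log c_1-c_0^2/c_1$, uniformly on compact subsets of $\{c_1>0\}$. It is also bounded above by $\frac12\log(\Delta^2\nu)+C$, which keeps the maximizer away from $c_1=0$. The limiting criterion is strictly concave, and (iii) follows.

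Finally, the likelihood of the Gaussian VAR with error covariance matrix $\Omega/\lambda$ is the limit of the likelihood at $\theta=(\nu,\nu/\lambda)$ as $\nu\to\infty$. Along this path $w\to1$, so eventually $\vartheta\ge n\Delta^2/2$. By (B.4) and (B.7), for large $n$ the log-likelihood at such points lies at least $(n\Delta^2)^2/C$ below its value at $\theta^*$, uniformly in $\lambda$. Since $n\Delta^2\asymp T/p$, this proves (iv). ∎
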